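\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Kabsch Coresets of Optimal Size:\\ From Degrees of Freedom to Point Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kabsch coreset of $n$ paired points in $\R^d$ is a weighted subset of the pairs whose optimal rotations are \emph{exactly} optimal for the whole input. Nasser, Jubran and Feldman introduced these coresets and stated a size bound of $r(d-1)+1$, where $r$ is the rank of the registered set. No lower bound accompanied it.

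We determine the optimal size for $d\ge3$. Let $D=rd-\binom{r+1}{2}$ be the number of degrees of freedom of the alignment, and let $\eta\in[0,1]$ be a noise-to-signal ratio that is below $1$ precisely when the optimal alignment is unique. For $0<\eta<1$, the worst-case size over inputs of noise level at most $\eta$ is
\[
D+\Theta\big(r\min\{r,(1-\eta)^{-2}\}\big).
\]
For full-rank inputs and any fixed $\eta<1$ this is $d^2/2+O(d)$, asymptotically half the earlier bound. It is within a factor $1+O(1/d)$ of the smallest coreset of almost every such input with enough points. For polynomially small noise the optimal size is exactly $D+\min\{r,d-1\}$, which is $5$ instead of $7$ in three dimensions. The coresets are computed deterministically in $O(nd^2+d^8\log n)$ time.

A condition on the input cannot be avoided. Without one the optimal size is exactly $rd$, so the bound $r(d-1)+1$ does not hold as stated for $r\geq2$.
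\end{abstract}

\noindent\textbf{Keywords:} Coresets, Pose Estimation, Carath\'eodory, Spectral Sparsification

\section{Introduction and Motivation}
To follow a rigid body, a tracking system compares a registered set of markers $P$ with an observed set $Q$ and finds the rotation that aligns them best. This is Wahba's problem~\cite{wahba}, and the Kabsch algorithm~\cite{kabsch} solves it. Nasser, Jubran and Feldman~\cite{njf} proposed to track only a weighted subset of the markers, chosen so that the answer does not change. Every selected marker must be detected and matched in every frame, so the size of the subset is the main resource, and constant factors matter.

The main theorem of~\cite{njf} gives $r(d-1)+1$ pairs, which is about $d^2$ when $P$ has full rank. However, a rotation has only $\binom d2$ degrees of freedom. If $P$ has rank $r$, the number that affect the cost is
\[
D:=rd-\binom{r+1}{2}.
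\]
We ask whether about $D$ pairs suffice.

We pursue three goals:\\
(i) construct exact coresets of size $D+O(r)$ whenever the noise level is bounded away from that of an ambiguous input, and of size $D+\min\{r,d-1\}$ when the noise is small (Theorem~\ref{main});\\
(ii) prove matching lower bounds at every noise level, and a lower bound of $D+1$ for almost every input (Theorem~\ref{lower});\\
(iii) extend the coresets so that the same weights also recover the translation (Theorem~\ref{pose}).

For goal (i) we separate two requirements. The optimal rotation must remain a \emph{stationary point} of the weighted cost, which takes $D$ linear equations. It must also remain a \emph{global minimizer}, which is a spectral inequality. We show how to keep the inequality with $O(r)$ additional pairs, by a version of Carath\'eodory's elimination that chooses its directions using a barrier function.

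For goal (ii) we build inputs in which the pairs needed for the equations are useless for the inequality, so that the two costs add up.

\medskip\noindent\textbf{Scope.} The bound of~\cite{njf} is stated for all inputs, and ours is smaller only under a condition on the noise. This is necessary, since Theorem~\ref{lower}(i) gives inputs that need $rd$ pairs. We do not determine the constant in the $\Theta$-term, or the best noise threshold for the exact size $D+\min\{r,d-1\}$. The paper contains no experiments.

\section{Related Work and Comparison}
\noindent\textbf{Kabsch coresets.} The construction of~\cite{njf}, whose journal version is~\cite{njf20}, expresses $P^TQ$ in the bases of its singular vectors and preserves only off-diagonal entries. The weighted sum is then diagonal in these bases, but its diagonal entries may be negative. In that case the old singular vectors no longer form an SVD of the weighted sum, and the optimal rotation may change. Preserving all $rd$ entries, by Carath\'eodory's theorem~\cite{cara}, repairs the argument. To our knowledge, $rd$ was the best valid bound, and no tight lower bound was known.

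\medskip\noindent\textbf{Accurate coresets.} Maalouf, Jubran and Feldman~\cite{mjf} compute, for $n$ vectors in $\R^N$, a nonnegatively weighted subset of at most $N+1$ vectors with the same sum in $O(nN+N^4\log n)$ time. We use this as preprocessing, and the dependence of our running time on $n$ is due to them. See~\cite{jmf} for a survey and~\cite{koide} for an application to registration. These coresets preserve an entire quadratic function, and pay one point for each of its coefficients.

\medskip\noindent\textbf{Data selection.} Hanneke et al.~\cite{hmsy} ask how many weighted examples reproduce an empirical risk minimizer. Zhang~\cite{zhang} shows that the answer is $(m+1)d$ for linear regression from $\R^d$ to $\R^m$, and our low-noise lower bound is a triangular version of the axial instance used there. Those losses are convex, so a stationary point is automatically a minimizer. The difficulty here is that this fails for rotations.

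\medskip\noindent\textbf{Sparsification with equations.} Our barriers are those of Batson, Spielman and Srivastava~\cite{bss}, which were extended to general positive semidefinite summands in~\cite{silva} and to two separate families in~\cite{bdm}. Greedy deletion guided by the trace of an inverse appears in~\cite{ab}. Cancelling the first-order change of a barrier by a linear constraint comes from the discrepancy approach~\cite{rr,lwz}, which also allows exact equations.

The closest result is by Friedland~\cite[Theorem 3.1]{friedland}: a $(1\pm\eps)$-approximation of a rank-$r$ sum that preserves $m$ equations exists with $m+\lceil Cr/\eps^2\rceil$ terms. That proof is existential, takes $C\ge2^{14}$, and uses a nuclear-norm estimate related to Lemma~\ref{short} below. Combined with our Lemma~\ref{criterion}, it would give the existence part of Theorem~\ref{main}(ii) with a larger constant. Section~\ref{warm} gives a polynomial-time construction that also reaches exactly $m+r$ terms, as Theorem~\ref{main}(iii) requires.

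Table~\ref{tab} summarizes the sizes.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Inputs & Size & $r=d=3$\\ \hline
All, as stated in~\cite{njf} & $r(d-1)+1$ & $7$\\
All, by Carath\'eodory~\cite{cara,mjf} & at most $rd$ & $\le 9$\\ \hline
All & exactly $rd$ & $9$\\
Noise level at most $\eta$, where $0<\eta<1$ & $D+\Theta(r\min\{r,(1-\eta)^{-2}\})$ & \\
Noise level at most $1/(12r^{5/2})$ & exactly $D+\min\{r,d-1\}$ & $5$\\
Almost every input with $n\ge D+r$ & at least $D+1$ & $\ge4$\\ \hline
\end{tabular}
\caption{Sizes of Kabsch coresets for $d\ge3$. The last four rows are proved here. All rows but the last refer to the worst case in the class.\label{tab}}
\end{table}

\section{Warm up: Mean Coresets with Spectral Guarantees}\label{warm}
For a sequence $X_1,\dots,X_n$ of numbers, vectors or matrices, we write $X_w=\sum_iw_iX_i$ and $X=\sum_iX_i$. The \emph{size} of $w$ is its number of nonzero entries. We write $\preceq$ for the positive semidefinite (PSD) order and $|E|=(E^2)^{1/2}$ for symmetric $E$. Running times count real arithmetic operations, with an SVD taking cubic time.

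An elimination step replaces each weight $w_i$ by $w_i(1+y_i)$. We call $y$ \emph{deleting} if all its entries lie in $[-1,1]$ and one of them is $-1$. Such a step keeps the weights nonnegative and reduces their size. The first lemma finds a deleting vector that causes little change.

\begin{lemma}\label{short}
Let $v_1,\dots,v_n$ be vectors in a Euclidean space, and let $L\subseteq\R^n$ be a subspace of dimension $k\ge1$. Then there is a deleting $y\in L$ with $\|v_y\|\le\frac1k\sum_i\|v_i\|$.
\end{lemma}
\begin{proof}
If $v_y=0$ for some nonzero $y\in L$, rescale this $y$. Otherwise choose a basis $y^1,\dots,y^k$ of $L$ whose images $u_j=v_{y^j}$ are orthonormal. Put $z_i=(y^1_i,\dots,y^k_i)$, and let $z$ be a longest vector among the $z_i$. The vector $y$ with entries $y_i=-\langle z_i,z\rangle/\|z\|^2$ lies in $L$, is deleting, and satisfies $\|v_y\|=1/\|z\|$. Finally,
\[
k=\sum_j\langle v_{y^j},u_j\rangle=\sum_i\Big\langle v_i,\sum_jy_i^ju_j\Big\rangle\le\|z\|\sum_i\|v_i\|.\qedhere
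\]
\end{proof}

\begin{lemma}\label{step}
Let $E_1,\dots,E_n$ be symmetric matrices, not all zero, and let $W\succ0$. Put $C=\sum_i|E_i|$. Let $L\subseteq\R^n$ be a subspace of dimension $k$, and suppose $\tr C\le\tau<k$. Then there is a deleting $y\in L$ such that $I+E_y\succ0$ and
\[
\tr\big(W(I+E_y)^{-1}\big)\le\tr W-\tr(WE_y)+\delta_k\tr(WC),\qquad\text{where }\delta_k:=\frac{\tau}{k(k-\tau)}.
\]
\end{lemma}
\begin{proof}
Put $c=\tau/k$, $\mu=\delta_k\tr(WC)>0$ and $G=W+\frac{\mu}{2c}I$. Apply Lemma~\ref{short} to $v_i=G^{1/2}E_i$ with the Frobenius norm. Since $E_i^2\preceq(\tr|E_i|)\,|E_i|$, we have $\|v_i\|^2\le\tr|E_i|\cdot\tr(G|E_i|)$. By Cauchy--Schwarz, $(\sum_i\|v_i\|)^2\le\tau\tr(GC)$. Writing $x=\|E_y\|_F$, we get
\[
\tr(WE_y^2)+\frac{\mu x^2}{2c}=\|v_y\|^2\le\frac{\tau\tr(WC)}{k^2}+\frac{\mu\tau^2}{2ck^2}=\mu\Big(1-\frac c2\Big).
\]
Hence $x^2\le2c-c^2<1$, so $I+E_y\succ0$. Since $\frac c2+\frac{x^2}{2c}\ge x$, we also have $\tr(WE_y^2)\le\mu(1-x)$. The lemma follows from $(I+E_y)^{-1}\preceq I-E_y+E_y^2/(1-x)$, which holds for each eigenvalue.
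\end{proof}

For $0<\eta<1$ define
\[
g(\eta):=\frac{1+\sqrt\eta}{(1-\sqrt\eta)^2}=\frac{(1+\sqrt\eta)^3}{(1-\eta)^2}\le\frac{8}{(1-\eta)^2}.
\]

\noindent\textbf{Overview of Algorithm~\ref{alg1} and its correctness.} The input consists of two PSD families and vectors $t_i$ whose sum must be preserved. The range of each $A_i$ lies in that of $A$. By restricting to this range and conjugating by $A^{-1/2}$ we may assume $A=I$, and similarly $B=I$. A family that is identically zero is omitted. Each iteration slightly relaxes a lower barrier $s$ for $A_w$ and an upper barrier $1/s$ for $B_w$, and uses the room gained to delete an index.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{PSD matrices $A_i,B_i$ of order at most $r$ with $A=I$ and $B=I$, vectors $t_i\in\R^m$, and $\eta\in(0,1)$.}
\KwOut{A pair $(w,s)$; see Theorem~\ref{two}.}
$w\gets\one$;\quad $s\gets\sqrt\eta$;\quad $\tau\gets r(1+s)/(1-s)$;\quad $K\gets\lceil rg(\eta)\rceil$\;
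\While{$|\supp w|>m+K+1$}{
$k\gets|\supp w|-m-1$;\quad $s\gets s/(1+\delta_k)$\label{shift}\;
$X\gets A_w-sI$;\quad $Y\gets s^{-1}I-B_w$;\quad $W\gets\diag(sX^{-1},s^{-1}Y^{-1})$\;
$E_i\gets w_i\diag(X^{-1/2}A_iX^{-1/2},\,-Y^{-1/2}B_iY^{-1/2})$ for $i\in\supp w$\;
$L\gets$ a $k$-dimensional subspace of $\{y\in\R^{\supp w}:\sum_iy_iw_it_i=0,\ \tr(WE_y)=0\}$\;
$y\gets$ the vector from Lemma~\ref{step};\quad $w_i\gets w_i(1+y_i)$ for $i\in\supp w$\;}
\Return $(w,s)$\;
\caption{\textsc{Barrier-Coreset}\label{alg1}}
\end{algorithm}

\begin{theorem}\label{two}
Let $A_i,B_i$ be PSD matrices whose sums have rank at most $r$ and are not both zero. Let $t_i\in\R^m$ and $\eta\in(0,1)$. Algorithm~\ref{alg1} returns a number $s>\eta$ and weights $w\ge0$ of size at most $m+\lceil rg(\eta)\rceil+1$ such that
\[
t_w=t,\qquad A_w\succeq sA,\qquad B_w\preceq B/s.
\]
\end{theorem}
\begin{proof}
The subspace $L$ exists because there are $m+1$ equations, and each step preserves $t_w$. Let $\alpha_j$ and $\lambda_j$ be the eigenvalues of $A_w$ and $B_w$, and define
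\[
\Phi(w,s)=\tr(X^{-1}A_w)+\tr(Y^{-1}B_w)=\sum_j\frac{\alpha_j}{\alpha_j-s}+\sum_j\frac{s\lambda_j}{1-s\lambda_j}.
\]
We show that $X\succ0$, $Y\succ0$ and $\Phi(w,s)\le\tau$ throughout. This holds initially by the choice of $\tau$.

The function $\Phi$ is increasing and convex in $s$, so Line~\ref{shift} preserves these conditions. Let $s$ denote the value after that line, and let $C=\sum_i|E_i|$. Then $\tr C=\Phi(w,s)\le\tau<k$, and
\[
\tr(WC)=s\tr(X^{-2}A_w)+s^{-1}\tr(Y^{-2}B_w)=s\,\partial_s\Phi(w,s).
\]
Let $w'$ be the new weights. The update replaces $Z=\diag(X,Y)$ by $Z^{1/2}(I+E_y)Z^{1/2}$, which is positive definite. Up to an additive constant, $\Phi$ equals $s\tr X^{-1}+s^{-1}\tr Y^{-1}$, so it changes by $\tr(W(I+E_y)^{-1})-\tr W$. By Lemma~\ref{step} and convexity,
\[
\Phi(w',s)\le\Phi(w,s)+\delta_ks\,\partial_s\Phi(w,s)\le\Phi\big(w,(1+\delta_k)s\big)\le\tau.
\]

It remains to bound the final $s$. The values of $k$ in the loop are distinct integers larger than $K$, and $K\ge\tau/(1-\sqrt\eta)$. For $f(k)=k/(k-\tau)$ we have
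\[
\frac{f(k-1)}{f(k)}=1+\frac{\tau}{k(k-1-\tau)}\ge1+\delta_k.
\]
By telescoping, the product of the factors $1+\delta_k$ that were used is less than $f(K)\le1/\sqrt\eta$. Hence $s>\eta$.
\end{proof}

Since $g(\eta)\to1$ as $\eta\to0$, the size approaches $m+r$ up to an additive constant. To reach $m+r$ exactly, we replace the upper barrier by a single number.

\begin{theorem}\label{one}
Let $A_i$ be PSD matrices whose sum is nonzero and has rank at most $r$. Let $\beta_i\ge0$, and let $t_i\in\R^m$ satisfy $t=0$. Put $\Lambda_r=r(12r+4)$. With at most $n$ applications of Lemma~\ref{step} one can compute $w\ge0$ of size at most $m+r$ such that
\[
t_w=0,\qquad\beta_w\le\beta,\qquad A_w\succeq A/\Lambda_r.
\]
\end{theorem}
\begin{proof}
We may assume $A=I_r$. Start from $w=\one$ and follow $\Psi(w)=\beta_w\tr A_w^{-1}$, which is initially $r\beta$. Each step applies Lemma~\ref{step} on $\supp w$ with
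\[
E_i=w_iA_w^{-1/2}A_iA_w^{-1/2},\qquad W=A_w^{-1}/\tr A_w^{-1},\qquad\tau=r,
\]
under the equations $\sum_iy_iw_it_i=0$. Here $C=I$ and $\tr(WC)=1$. Put $x=\tr(WE_y)$ and $z=\sum_iy_iw_i\beta_i/\beta_w$, with $z=0$ if $\beta_w=0$. Both lie in $[-1,1]$. The step keeps $A_w\succ0$ and multiplies $\Psi$ by at most $(1+z)(1-x+\delta_k)$.

While $|\supp w|\ge m+r+2$, take $k=|\supp w|-m-1$ and add the equation $x=z$. The factor is then at most $(1+\delta_k/2)^2\le e^{\delta_k}$. Since
\[
\sum_{k>r}\delta_k=\sum_{k>r}\Big(\frac1{k-r}-\frac1k\Big)=\sum_{j=1}^r\frac1j\le\ln(2r+1),
\]
these steps multiply $\Psi$ by at most $2r+1$. If the size is now $m+r+1$, take one more step with $k=r+1$ and without the added equation. Its factor is at most $2(2+\frac r{r+1})$.

The product of the two bounds is at most $12r+4$, so $\Psi(w)\le\Lambda_r\beta$. Rescale $w$ so that $\tr A_w^{-1}=\Lambda_r$. This preserves $\Psi$ and $t_w=0$, and gives both inequalities.
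\end{proof}

\subsection{Example Application}
\noindent\textbf{Sparsifiers with exact equations.} Take $B_i=A_i$ and $\eta=1/(1+\eps)$ in Theorem~\ref{two}. In polynomial time we obtain $A/(1+\eps)\preceq A_w\preceq(1+\eps)A$ and $t_w=t$, with size at most $m+\lceil8(1+\eps)^2r/\eps^2\rceil+1$. This is a constructive form of the bound $m+O(r/\eps^2)$ from~\cite{friedland}.

\section{Application for Kinematic Data: Smaller Kabsch Coresets}
Let $d\ge3$, and let $p_i,q_i\in\R^d$ be the rows of $P,Q\in\R^{n\times d}$, written as columns. Let $r\ge1$ be the rank of $P$, and put $\bar r=\min\{r,d-1\}$. For a rotation $R\in SO(d)$ define
\[
\cost_w(R)=\sum_iw_i\|p_i-Rq_i\|^2.
\]
A rotation is \emph{optimal} if it minimizes $\cost_\one$.

\begin{definition}[Kabsch coreset~\cite{njf}]
A nonzero vector $w\ge0$ is a \emph{Kabsch coreset} for $(P,Q)$ if every rotation that minimizes $\cost_w$ is optimal.
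\end{definition}

We may always rescale $w$ to a distribution. Rotating $P$ or $Q$ reparametrizes both costs in the same way, so $w$ remains a coreset. The definition in~\cite{njf} also mentions translations, which its proof sets to zero. We do the same here and treat translations in Section~\ref{full}.

Choose coordinates in which the span $V$ of the $p_i$ is $\R^r\times\{0\}$, and let $\Pi$ be the projection onto $V$. Define
\[
M_i=p_iq_i^T,\qquad a_i=\tfrac12(p_i+\Pi q_i),\qquad b_i=\tfrac12(p_i-\Pi q_i),\qquad A_i=a_ia_i^T,\qquad B_i=b_ib_i^T.
\]
A \emph{position} is a pair $(j,l)$ with $j\le\bar r$ and $j<l\le d$. There are $D$ positions. The \emph{torque} $t_i\in\R^D$ lists the entries of $M_i-M_i^T$ at these positions. A \emph{plane} is a two-dimensional subspace $F$. For a symmetric $X$ we write $\tr_FX=x^TXx+v^TXv$, where $x,v$ is any orthonormal basis of $F$.

\begin{lemma}\label{opt}
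Let $w\ge0$.
\begin{enumerate}
\item[(a)] $M_w$ is symmetric if and only if $t_w=0$. In this case $M_w=A_w-B_w$.
\item[(b)] $I$ minimizes $\cost_w$ if and only if $t_w=0$ and $\tr_FM_w\ge0$ for every plane $F$.
\item[(c)] The minimizers of $\cost_w$ are exactly the rotations that fix $V$ pointwise if and only if
\begin{equation}\label{strict}
t_w=0\quad\text{and}\quad\tr_FM_w>0\ \text{ for every plane $F$ not orthogonal to $V$.}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Only the first $r$ rows of $M_w$ can be nonzero, which gives the equivalence in (a). If $M_w$ is symmetric, then $M_w=M_w\Pi$, and the symmetric part of $M_w\Pi$ is $A_w-B_w$.

Up to an additive constant, $\cost_w(R)=-2\tr(R^TM_w)$. Its derivative at $I$ vanishes in all skew-symmetric directions exactly when $M_w$ is symmetric. Every rotation turns some mutually orthogonal planes $F_j$ by angles $\theta_j\in(0,\pi]$ and fixes their orthogonal complement. For symmetric $M_w$ this gives
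\[
\cost_w(R)-\cost_w(I)=\sum_j(2-2\cos\theta_j)\tr_{F_j}M_w.
\]
Now $R$ fixes $V$ pointwise exactly when all the $F_j$ are orthogonal to $V$, and $\tr_FM_w=0$ for such planes. This proves (b) and (c).
\end{proof}

The input is \emph{aligned} if $I$ is optimal. Every input becomes aligned when each $q_i$ is replaced by $R^*q_i$ for an optimal $R^*$. It is \emph{regular} if $\Pi R$ is the same for all optimal $R$, that is, if the alignment is as unique as the rank allows. An input is aligned and regular exactly when $w=\one$ satisfies~\eqref{strict}.

\begin{definition}[Noise level]
The \emph{noise level} of an aligned input is the least $\eta\ge0$ such that $\tr_FB\le\eta^2\tr_FA$ for every plane $F$. The noise level of a general input is that of its aligned version.
\end{definition}

By Lemma~\ref{opt}, the noise level is at most $1$. It is at most $\eta$ whenever $\|(P-Q)x\|\le\eta\|(P+Q)x\|$ for all $x\in V$ after alignment. For example, suppose that the spectral norm of the aligned residual $P-Q$ is at most $\eps\le1$ times the smallest nonzero singular value of $P$. Then the noise level is at most $\eps/(2-\eps)$.

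\begin{lemma}\label{criterion}
An aligned input is regular if and only if its noise level is less than $1$. In this case $w\ge0$ is a Kabsch coreset if and only if it satisfies~\eqref{strict}. If the noise level is at most $\eta<1$, then it suffices that for some $\ell,u\geq0$ with $\ell>u\eta^2$,
\[
t_w=0,\qquad B_w\preceq uB,\qquad\tr_FA_w\ge\ell\tr_FA\ \text{ for every plane }F.
\]
\end{lemma}
\begin{proof}
Suppose that the noise level is less than $1$ and $\tr_FM=0$. Then $\tr_FA=\tr_FB=0$, so $F$ is orthogonal to every $p_i=a_i+b_i$. Hence the input is regular.

Conversely, suppose that it is regular. If $r=d$, then $\tr_FA>\tr_FB$ for all planes, and we use compactness. If $r<d$, the planes containing $e_d$ show that $A-B$ is positive definite on $V$, so $B\preceq\eta^2A$ for some $\eta<1$.

All rotations that fix $V$ pointwise have the same weighted cost. So the minimizers of $\cost_w$ are all optimal exactly when they are precisely these rotations, which is~\eqref{strict}. Finally, under the displayed conditions,
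\[
\tr_FM_w\ge(\ell-u\eta^2)\tr_FA\ge(\ell-u\eta^2)\tr_FM,
\]
and~\eqref{strict} follows.
\end{proof}

In particular, the noise level does not depend on the choice of $R^*$. It is $1$ for irregular inputs, and for regular inputs the vectors $\Pi R^*q_i$ are determined.

\medskip\noindent\textbf{Overview of Algorithm~\ref{alg2}.} The algorithm reduces the input to $O(d^2)$ pairs and aligns it. It then keeps the total torque at zero, while bounding the signal $A_w$ from below and the noise $B_w$ from above. For small noise and $r=d$ we control the signal only on a hyperplane. This saves one pair, and is possible because every plane meets the hyperplane.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Matrices $P,Q\in\R^{n\times d}$.}
\KwOut{A Kabsch coreset; see Theorem~\ref{main}.}
Using~\cite{mjf}, reduce to $O(d^2)$ weighted pairs with the same $\sum_iz_iz_i^T$, where $z_i=(p_i,q_i,1)$\label{pre}\;
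Align the input, compute its noise level, and absorb the weights into $M_i,A_i,B_i,t_i$\;
Compute $w^{(1)}\ge0$ of size at most $rd$ with $M_{w^{(1)}}=M$ by Carath\'eodory's elimination\;
If the noise level is in $(0,1)$, compute $w^{(2)}$ by Algorithm~\ref{alg1}, with $\eta$ equal to this level\;
If the noise level is as in Theorem~\ref{main}(iii), compute $w^{(3)}$ by Theorem~\ref{one} as described in the proof\;
\Return the sparsest of these vectors, multiplied entrywise by the weights of Line~\ref{pre}\;
\caption{\textsc{Small-Kabsch-Coreset}\label{alg2}}
\end{algorithm}

\begin{theorem}[Main theorem]\label{main}
Let $d\ge3$ and $P,Q\in\R^{n\times d}$, where $P$ has rank $r\ge1$. In $O(nd^2+d^8\log n)$ time, Algorithm~\ref{alg2} returns a Kabsch coreset whose size is at most
\begin{enumerate}
\item[(i)] $rd$, for every input;
\item[(ii)] $D+\lceil rg(\eta)\rceil+1\le D+\dfrac{8r}{(1-\eta)^2}+2$, if the noise level is at most $\eta\in(0,1)$;
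\item[(iii)] $D+\bar r$, if the noise level is at most $1/(12r^{5/2})$, or if $d=3$ and it is at most $1/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrices $M,A,B$ depend only on the second moments of the $z_i$, so Line~\ref{pre} does not change them.

(i) The $M_i$ lie in a space of dimension $rd$, and the minimizers of $\cost_w$ depend only on $M_w$. If $M=0$, every rotation is optimal and we return any single pair instead.

(ii) Apply Theorem~\ref{two} with $m=D$, and then Lemma~\ref{criterion} with $\ell=s$ and $u=1/s$. Since $g$ is increasing, the size bound holds for every upper bound $\eta$ on the noise level. Noise level $0$ is covered by (iii).

(iii) Let $\eta$ be the noise level, and let $B^+$ be the pseudoinverse of $B$. We use the inequality $B_w\preceq\tr(B^+B_w)B$, which holds because the range of $B_w$ lies in that of $B$.

If $r<d$, apply Theorem~\ref{one} with $\beta_i=\tr(B^+B_i)$. Then $\beta\le r$, so $B_w\preceq rB$ and $A_w\succeq A/\Lambda_r$. By Lemma~\ref{criterion} it suffices that $\eta^2r\Lambda_r<1$. This holds under either hypothesis, because $r\Lambda_r\le16r^3$.

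If $r=d$, let $\lambda$ be the smallest eigenvalue of $A$, and let $e$ be a corresponding unit eigenvector. Apply Theorem~\ref{one} to the compressions of the $A_i$ to $e^\perp$, with
\[
\beta_i=\frac{\tr(B^+B_i)}{d}+\frac{e^TA_ie}{\lambda},
\]
where the second term is $0$ if $\lambda=0$. Then $\beta\le2$, and the size is at most $D+d-1$. Put $\Lambda=\Lambda_{d-1}$ and $\|x\|_w^2=x^TA_wx$. Let $\xi\in[0,2]$ be the $w$-weighted sum of the second terms. We have
\[
\|e\|_w^2=\xi\lambda,\qquad B_w\preceq d(2-\xi)B,\qquad z^TAz\le\Lambda\|z\|_w^2\ \text{ for }z\perp e.
\]
Every plane $F$ has an orthonormal basis $x,v$ with $x\perp e$. Write $v=z+ce$, where $z\perp e$ and $|c|\le1$. Since $\lambda\le x^TAx\le\Lambda\|x\|_w^2$, we get
\[
\|z\|_w\le\|v\|_w+\sqrt{\xi\Lambda}\,\|x\|_w\le\sqrt{(1+\xi\Lambda)\tr_FA_w}.
\]
Therefore
\[
\tr_FA=x^TAx+z^TAz+c^2\lambda\le\Lambda(3+\xi\Lambda)\tr_FA_w.
\]
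Now $(2-\xi)\Lambda(3+\xi\Lambda)\le(\Lambda+\frac32)^2$. By Lemma~\ref{criterion} it suffices that $\eta^2d(\Lambda+\frac32)^2<1$. In general $\Lambda+\frac32=12d^2-20d+\frac{19}2<12d^2$. For $d=3$ we have $\Lambda=56$ and $3\cdot57.5^2<100^2$. This proves (iii).

For the running time, Line~\ref{pre} applies~\cite{mjf} in dimension $O(d^2)$ and takes $O(nd^2+d^8\log n)$ time. There follow $O(d^2)$ elimination steps. Each is linear algebra on matrices of order $O(d^2)$ and takes $O(d^6)$ time. To compute the noise level, note that for skew-symmetric $\Omega$ the matrix $\Omega\Omega^T$ is a nonnegative combination of projections onto planes, and that every such projection arises in this way. So the squared noise level is the largest generalized eigenvalue of the quadratic forms $\tr(\Omega^TB\Omega)$ and $\tr(\Omega^TA\Omega)$. It is found in $O(d^6)$ time.
\end{proof}

\section{Lower Bounds}
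\begin{theorem}\label{lower}
Let $d\ge3$ and $1\le r\le d$. Among inputs in which $P$ has rank $r$, the following hold.
\begin{enumerate}
\item[(i)] Some regular input has no Kabsch coreset of size less than $rd$.
\item[(ii)] For every $\eta\in(0,1)$, some input of noise level at most $\eta$ has no Kabsch coreset of size less than
\[
D+\max\Big\{\bar r,\ 2^{-12}\,r\min\{r,(1-\eta)^{-2}\}\Big\}.
\]
\item[(iii)] If $n\ge D+r$, then Lebesgue-almost every input with $p_i\in\R^r\times\{0\}$ and $q_i\in\R^d$ has no Kabsch coreset of size at most $D$.
\end{enumerate}
\end{theorem}

Since $rd\le D+r^2$, Theorems~\ref{main} and~\ref{lower} give the entries of Table~\ref{tab}. Since $D\ge r(d-1)/2$, part (iii) shows that for fixed $\eta<1$ our coreset is within a factor $1+O(1/d)$ of the smallest one for almost every input with $n\ge D+r$ and noise level at most $\eta$. The inputs in (i) and (ii) can be centered by adding the pairs $(-p_i,-q_i)$, which have the same $M_i,A_i,B_i$.

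\subsection{Unrestricted inputs}
\begin{proof}[Proof of Theorem~\ref{lower}(i)]
Start with the $r$ pairs
\[
\Big(\sum_{j\le r}e_j,\ \sum_{l\le d}e_l-re_1\Big)\qquad\text{and}\qquad(e_1-e_j,\ e_1+e_j)\quad\text{for }2\le j\le r.
\]
Let $Z$ be the sum of their matrices $pq^T$. Its diagonal is zero, and every off-diagonal entry in its first $r$ rows is $1$, $2$ or $-r$. Add the pair $(e_j,-Z_{jl}e_l)$ for every $j\le r$ and $l\ne j$.

We now have $rd$ pairs, each with $p_i\perp q_i$ and $\|p_i\|^2\le d$. The matrices $X_i=p_iq_i^T$ sum to zero, and all but the first are linearly independent. So every linear dependence among them is a multiple of $\one$. By compactness there is $c>0$ such that, in the spectral norm,
\begin{equation}\label{gap}
\|X_w\|\ge c\quad\text{for every distribution $w$ with a zero entry.}
\end{equation}

Replace each $q_i$ by $q_i+\gamma p_i$, where $0<\gamma<c/(2d)$. Then $M=\gamma\sum_ip_ip_i^T$ is positive definite on $V$, so the input is aligned and regular. Let the distribution $w$ be a Kabsch coreset. By Lemma~\ref{criterion}, $M_w$ is symmetric and its two smallest eigenvalues have a nonnegative sum. As $d\ge3$, this implies
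\begin{equation}\label{normtrace}
\|M_w\|\le\tr M_w.
\end{equation}
But $M_w=X_w+\gamma\sum_iw_ip_ip_i^T$ and $\tr X_w=0$. Hence $\|X_w\|\le2\gamma d<c$. By~\eqref{gap}, $w$ uses all $rd$ pairs.
\end{proof}

\subsection{Inputs of a given noise level}
We give two constructions, each depending on a small $\gamma>0$. In both, every $p_i$ lies in $U=\R^{\bar r}\times\{0\}$, except that for $r=d$ we add the pair $(\gamma e_d,0)$ to complete the rank. This pair has $M_i=0$. We use two observations.

\smallskip
(O1) Suppose that $t=0$, and that as $\gamma\to0$ the matrix $\eta^2A-B$ tends to a matrix that is positive definite on $U$ and zero on $U^\perp$. Then for small $\gamma$ the input is aligned and has noise level at most $\eta$. Indeed, $\tr_F(\eta^2A-B)\ge0$ for all planes. For $r<d$ this holds because the matrix is supported on $V=U$. For $r=d$ it holds by compactness, since the limit has positive trace on every plane. Then also $\tr_FM\ge0$, and Lemma~\ref{opt}(b) applies.

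\smallskip
(O2) For such an input, every Kabsch coreset has $M_w$ symmetric and positive definite on $U$. Indeed, the last row of $M_w$ is zero, so we may apply~\eqref{strict} to the planes spanned by $e_d$ and a vector of $U$.

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
\emph{The bound $D+\bar r$.} For each $j\le\bar r$ take the group of $d-j+1$ pairs
\[
(e_j,\ e_j+\gamma v),\qquad v\in\{e_{j+1},\dots,e_d,\ -(e_{j+1}+\dots+e_d)\}.
\]
There are $D+\bar r$ such pairs. The matrix $M$ is diagonal and $B\to0$, so (O1) applies. Every $M_w$ is upper triangular. If it is symmetric, it is diagonal, which forces equal weights within each group. By (O2) these weights are all positive.

\medskip
\emph{The second bound.} Put $N=\min\{r,(1-\eta)^{-2}\}$. If $N\le64$, the first bound is the larger one, so assume $N>64$. Let $h$ be the largest power of two that is at most
\[
\min\Big\{\frac{\bar r-1}{2},\ \frac1{4(1-\eta)^2}\Big\}.
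\]
This minimum is at least $N/4$, so $h\ge16$ and $h\ge N/8$. Put $\eps=2/\sqrt h$ and $\theta=\sqrt{(1-\eps)/(1+\eps)}$. The input has three kinds of pairs.

\smallskip
\emph{Signal pairs.} Among the coordinates $2,\dots,\bar r$ choose $\lfloor(\bar r-1)/(2h)\rfloor\ge r/(8h)$ disjoint blocks of $2h$ coordinates. For each coordinate $j\in\{2,\dots,\bar r\}$ outside the blocks, add the pair $(e_j,e_j)$. On each block place the complete bipartite graph $K_{h,h}$, and give its edges the signs of an $h\times h$ Hadamard matrix. For an edge $f=(j,l)$ with $j<l$ and sign $\sigma_f$, put
\[
a_f=e_j+\sigma_fe_l,\qquad b_f=\theta(e_j-\sigma_fe_l),
\]
and add the two pairs $(a_f+b_f,a_f-b_f)$ and $(a_f-b_f,a_f+b_f)$. Their matrices $pq^T$ are $G_f=(a_f+b_f)(a_f-b_f)^T$ and $G_f^T$. Their torques are $\pm4\theta\sigma_f$ at position $f$ and zero elsewhere.

\smallskip
\emph{The anchor.} Add the pair
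\[
p_0=e_1+\gamma\sum_{j=2}^{\bar r}e_j,\qquad q_0=e_1+\gamma\sum_{l=2}^dl\,e_l.
\]
Its torque $c_{jl}$ is positive at every position. It is $O(\gamma)$ for $j=1$ and $O(\gamma^2)$ for $j\ge2$.

\smallskip
\emph{Balancing pairs.} For each position $(j,l)$ add one pair with $\|p\|=\|q\|$ whose matrix $J_{jl}=pq^T$ has torque $-c_{jl}$ at this position and zero elsewhere, as follows:
\begin{itemize}
\item if $(j,l)$ is an edge $f$, then $J_f$ is the appropriate positive multiple of $G_f$ or $G_f^T$;
\item if $l=d$ and $j\ge2$, then $J_{jd}=-e_j(c_{jd}e_d+\gamma e_j)^T$;
\item otherwise $J_{jl}=-c_{jl}e_je_l^T$.
\end{itemize}
The matrix $Z=p_0q_0^T+\sum_{(j,l)}J_{jl}$ is symmetric. Its principal submatrix on the coordinates $2,\dots,\bar r$ is $-\gamma I+O(\gamma^2)$, which is negative definite for small $\gamma$.

\smallskip
\emph{The noise level.} The total torque is zero. As $\gamma\to0$, the balancing pairs tend to zero and the anchor tends to $(e_1,e_1)$. On a block, $A$ and $B$ tend to $2(hI+H)$ and $2\theta^2(hI-H)$, where the signed adjacency matrix $H$ has eigenvalues $\pm\sqrt h$. The largest ratio of these two quadratic forms is
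\[
\theta^2\,\frac{h+\sqrt h}{h-\sqrt h}=1-\frac{\eps}{(1+\eps)(1-\eps/2)}<1-\frac\eps2<\Big(1-\frac1{2\sqrt h}\Big)^2\le\eta^2.
\]
On the other coordinates of $U$, the limits are $I$ and $0$. So (O1) applies.

\smallskip
\emph{The pairs forced by the equations.} Let $w$ be a Kabsch coreset. The $(1,1)$ entry of $M_w$ is the weight $w_0$ of the anchor, so $w_0>0$ by (O2). The equations $t_w=0$ force every balancing pair at a non-edge position to have weight $w_0$.

The three pairs at an edge $f$ contribute $xG_f+yG_f^T$ for some $x,y\ge0$, and this matrix has the same torque as $w_0J_f$. So it equals $w_0J_f+u_f(G_f+G_f^T)$, where $u_f=\min\{x,y\}$. At least one of the three pairs is used, and at least two are used if $u_f>0$. Thus
\begin{equation}\label{count}
|\supp w|\ge1+D+|\{f:u_f>0\}|.
\end{equation}

\emph{The pairs forced by the inequality.} Fix a block. On it, $M_w$ equals $w_0Z+\sum_fu_f(G_f+G_f^T)$. Since $M_w$ is positive definite there and $Z$ is negative definite, the last sum is positive definite. For a vector $x$ with entries $\pm1$ on the block and an edge $f=(j,l)$,
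\[
x^T(G_f+G_f^T)x=2\langle a_f,x\rangle^2-2\langle b_f,x\rangle^2=4(1+\theta^2)(\eps+\sigma_fx_jx_l).
\]
Using both $x$ and the vector obtained by negating one side of the bipartition, we get
\[
\Big|\sum_{f=(j,l)}u_f\sigma_fx_jx_l\Big|<\eps\sum_fu_f.
\]
Littlewood's $4/3$ inequality~\cite{littlewood}, with the real constant $\sqrt2$ (see~\cite{diniz}), states that every real matrix $T$ satisfies
\[
\Big(\sum_{j,l}|T_{jl}|^{4/3}\Big)^{3/4}\le\sqrt2\max_{x_j,y_l=\pm1}\Big|\sum_{j,l}T_{jl}x_jy_l\Big|.
\]
If $k$ of the $u_f$ in the block are positive, this and H\"older's inequality give
\[
\sum_fu_f\le k^{1/4}\Big(\sum_fu_f^{4/3}\Big)^{3/4}<\sqrt2\,k^{1/4}\eps\sum_fu_f.
\]
Hence $k>1/(4\eps^4)=h^2/64$. Summing over the blocks in~\eqref{count} gives
\[
|\supp w|\ge D+\frac{r}{8h}\cdot\frac{h^2}{64}\ge D+2^{-12}rN.\qedhere
\]
\end{proof}

\subsection{Almost every input}
\begin{proof}[Proof of Theorem~\ref{lower}(iii)]
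Regard $M$ as an $r\times d$ matrix. It determines the optimal rotations. For almost every $M$ its $r$ singular values are positive and distinct, and then the input is regular. Indeed, after alignment $M$ is symmetric and any two of its eigenvalues have a nonnegative sum. For $r<d$ it is therefore positive definite on $V$. For $r=d$ no such sum can be zero.

Fix a set $S$ of $D$ indices, and such an $M$ with an optimal rotation $R^*$. A coreset supported in $S$ makes the $D$ torques of the pairs $(p_i,R^*q_i)$, $i\in S$, linearly dependent. Their determinant is a polynomial in $(p_i,q_i)_{i\in S}$. It is not identically zero, as the choice $(p_i,R^*q_i)=(e_j,e_l)$, one for each position, shows.

The set of values $((p_i,q_i)_{i\in S},M)$ that admit a coreset supported in $S$ is semialgebraic, hence measurable. By Fubini's theorem it is a null set. For almost every $P$, the points $p_i$ with $i\notin S$ span $V$, because $n-D\ge r$. The affine map from $(q_i)_{i\notin S}$ to $M$ is then onto, so preimages of null sets are null. A second use of Fubini's theorem and a union over $S$ finish the proof.
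\end{proof}

\section{From Rotation to Full Pose}\label{full}
The system of~\cite{njf} follows the translation with a separate mean coreset. A single set of weights can do both jobs. Call a distribution $w$ a \emph{pose coreset} if every minimizer $(R,x)\in SO(d)\times\R^d$ of $\sum_iw_i\|p_i-Rq_i-x\|^2$ also minimizes the unweighted sum. This property survives any rigid motions of $P$ and of $Q$. We may therefore assume that both sets are centered, and $r$ and the noise level now refer to the centered sets.

\begin{theorem}\label{pose}
Theorem~\ref{main} holds for pose coresets after adding $r+d$ to each size bound. For $d\ge3$ and $2\le r\le d$, the resulting worst-case bound $rd+r+d$ is optimal.
\end{theorem}
\begin{proof}
Append $(p_i,q_i)\in\R^{r+d}$ to $t_i$, and in case (i) to $M_i$. These vectors sum to zero, so both weighted centroids are zero. For every rotation, the best translation is then $0$ in both problems, and the proof of Theorem~\ref{main} applies. If $M=0$, any distribution with both centroids zero is a pose coreset, and Carath\'eodory's theorem gives one of size at most $r+d+1$.

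For the lower bound, take the $rd$ pairs from the proof of Theorem~\ref{lower}(i), before the perturbation. As $r\ge2$, the first pair $(p,q)$ has $r$ and $d$ nonzero coordinates, respectively. Replace it by $(\alpha p,q/\alpha)$, with $\alpha>0$ chosen so that $\mu=\sum_ip_i$ has $r$ nonzero coordinates and $\nu=\sum_iq_i$ has $d$. Add the $r+d$ pairs $(-\mu_je_j,0)$ for $j\le r$ and $(0,-\nu_le_l)$ for $l\le d$. The vectors $(p_i,q_i,p_iq_i^T)$ sum to zero, and all but the first are linearly independent. Hence~\eqref{gap} holds for these vectors.

Replace $q_i$ by $q_i+\gamma p_i$. The input is centered, aligned and regular. Let $w$ be a pose coreset, with centroids $p_w$ and $q_w$. A minimizer for $w$ has the form $(R,0)$ with $R$ fixing $V$ pointwise. So $p_w=Rq_w$, which gives $q_w=p_w$. Also $R$, and hence $I$, is optimal for the weighted pairs after centering. By Lemma~\ref{opt}(b) and the argument for~\eqref{normtrace},
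\[
\|M_w-p_wp_w^T\|\le\tr M_w-\|p_w\|^2=O(\gamma)-\|p_w\|^2.
\]
Thus $p_w$, $q_w$ and $M_w$ tend to zero with $\gamma$, uniformly over pose coresets $w$. For small $\gamma$, all $rd+r+d$ weights must be positive.
\end{proof}

\section{Conclusion}
The size of an exact Kabsch coreset is governed by the number of degrees of freedom of the alignment, plus a term that depends on the noise. This term equals $\min\{r,d-1\}$ for small noise, is linear in $r$ at every fixed noise level below $1$, and reaches $\binom{r+1}2$ for nearly ambiguous inputs. For full-rank inputs in three dimensions, five pairs are necessary and sufficient at noise level $1/100$, while nine may be needed in general.

Several questions remain open. They include the sharp constant in the term $r/(1-\eta)^2$, the largest noise level at which $D+\min\{r,d-1\}$ pairs suffice, and the exact size of pose coresets under small noise.

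\begin{thebibliography}{99}
\bibitem{ab} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34(4), 2013.
\bibitem{bss} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41(6), 2012.
\bibitem{bdm} C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.} 43(2), 2014.
\bibitem{cara} C. Carath\'eodory. \"Uber den Variabilit\"atsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen. \emph{Rend. Circ. Mat. Palermo} 32, 1911.
\bibitem{silva} M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. arXiv:1107.0088.
\bibitem{diniz} D. Diniz, G. A. Mu\~noz-Fern\'andez, D. Pellegrino and J. B. Seoane-Sep\'ulveda. Lower bounds for the constants in the Bohnenblust--Hille inequality: the case of real scalars. \emph{Proc. Amer. Math. Soc.} 142, 2014.
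\bibitem{friedland} O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.
\bibitem{hmsy} S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. \emph{COLT}, 2025.
\bibitem{jmf} I. Jubran, A. Maalouf and D. Feldman. Introduction to coresets: accurate coresets. arXiv:1910.08707.
\bibitem{kabsch} W. Kabsch. A solution for the best rotation to relate two sets of vectors. \emph{Acta Cryst. A} 32(5), 1976.
\bibitem{koide} K. Koide, S. Oishi, M. Yokozuka and A. Banno. Exact point cloud downsampling for fast and accurate global trajectory optimization. arXiv:2307.02948.
\bibitem{lwz} L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
\bibitem{littlewood} J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quart. J. Math.} 1, 1930.
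\bibitem{mjf} A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019. arXiv:1906.04705.
\bibitem{njf} S. Nasser, I. Jubran and D. Feldman. Coresets for kinematic data: from theorems to real-time systems. arXiv:1511.09120.
\bibitem{njf20} S. Nasser, I. Jubran and D. Feldman. Autonomous toy drone via coresets for pose estimation. \emph{Sensors} 20(11), 2020.
\bibitem{rr} V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{SODA}, 2020.
\bibitem{wahba} G. Wahba. A least squares estimate of satellite attitude. \emph{SIAM Review} 7(3), 1965.
\bibitem{zhang} G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.
\end{thebibliography}
\end{document}
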